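# Roth's Theorem Governs the Complexity of Approximating Fair Sum of Radii Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much time is needed to $(1+\epsilon)$-approximate $k$-min-sum-of-radii ($k$-MSR) clustering under the fair representational constraint. The answer depends on $r_3(N)$, the largest size of a subset of $\{1,\dots,N\}$ without a three-term arithmetic progression. Let $\Lambda(\epsilon)=\log^2 N/\log(N/r_3(N))$ for $N\approx 1/\epsilon$.

We give a randomized $(1+\epsilon)$-approximation with runtime $n^{2^{O(\Lambda(\epsilon))}}$, for any metric, any $k$, and any number of groups. It follows from a reduction, valid for every mergeable constraint, from arbitrary $k$ to $2^{O(\Lambda(\epsilon))}$ clusters. Assuming ETH, we exclude runtime $f(k,\epsilon)\,n^{2^{c\Lambda(\epsilon)}}$ for some constant $c>0$, even on a line. Thus the optimal exponent of $n$ is quasi-polynomial, but not polynomial, in $1/\epsilon$. Our algorithm also improves the $n^{2^{O(1/\epsilon)}}$ runtime of the recent approximation scheme for unconstrained $k$-MSR.

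**2012 ACM Subject Classification** Theory of computation → Approximation algorithms analysis

**Keywords and phrases** sum-of-radii clustering, mergeable constraints, fair clustering, arithmetic progressions

## 1 Introduction

In *$k$-min-sum-of-radii* clustering ($k$-MSR), we partition $n$ points of a metric space into at most $k$ clusters whose total radius is as small as possible. A constraint on clusters is *mergeable* if it is preserved under unions of disjoint clusters. A central example is *Fair Representational Clustering*. Here the points are divided into disjoint groups, and group $i$ must form between an $\alpha_i$ and a $\beta_i$ fraction of every cluster.

Mergeability helps because an algorithm need not decide how to split the points shared by overlapping balls. It can merge the balls instead. Bandyapadhyay and Chen [1] showed that merging a connected set of balls into one cluster loses a factor of at most $4/3$, and derived a $(4+\epsilon)$-approximation that is fixed-parameter tractable (FPT) in $k$. Grandoni, Gupta and Yadav [14] lowered the factor to $2+\epsilon$. Without constraints, they reached $1+\epsilon$, first in time $f(k,\epsilon)\,n^{\mathrm{poly}(1/\epsilon)}$ [14] and then in time $n^{2^{O(1/\epsilon)}}$ [15].

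Two questions arise. How many clusters must remain if merging is to lose only a factor of $1+\epsilon$? How much time does a $(1+\epsilon)$-approximation take once the clusters have to be fair? We show that the two questions have the same answer, and that it comes from additive combinatorics.

### 1.1 Our Contributions

Logarithms are base 2. For integers $L\ge2$ and for $0<\epsilon\le 1/4$, define
$$h(L)=\log\frac{2^L}{r_3(2^L)},\qquad \Lambda(\epsilon)=\frac{L^2}{h(L)}\quad\text{with } L=\lceil\log(1/\epsilon)\rceil .$$
Roth's theorem [21] says that $h(L)\to\infty$. Behrend's construction [4] gives $h(L)=O(\sqrt L)$. Raghavan [20], improving on Kelley and Meka [18], proved $h(L)=\Omega(L^{1/6}/\log L)$. Hence
$$\Omega\big(\log^{3/2}(1/\epsilon)\big)\le\Lambda(\epsilon)\le \log^{11/6+o(1)}(1/\epsilon).$$

An *$a$-approximate $t$-solver* for a constraint takes a subset $X$ of the input and a number $j\le t$. It returns an $a$-approximate constrained clustering of $X$ with at most $j$ clusters, or reports that none exists. Any input point may serve as a center.

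▶ **Theorem 1.** *For every $\epsilon$ there is $t=2^{O(\Lambda(\epsilon))}$ with the following property. For any mergeable constraint, an $a$-approximate $t$-solver yields a randomized $(1+\epsilon)a$-approximation for $k$-MSR with arbitrary $k$, using $n^{2^{O(\Lambda(\epsilon))}}$ time and solver calls. In particular, Fair Representational Clustering with any number of groups has a randomized $(1+\epsilon)$-approximation with runtime $n^{2^{O(\Lambda(\epsilon))}}$.*

The same approximation and runtime hold for pairwise fairness, for a lower bound on cluster sizes, and for unconstrained $k$-MSR. In the last case, the exponent of $n$ drops from exponential [15] to quasi-polynomial in $1/\epsilon$. For fair clustering, our exponent is optimal up to a constant power.

▶ **Theorem 2.** *Assume ETH. There is $c>0$ such that, for no computable $f$, Fair Representational Clustering has a $(1+\epsilon)$-approximation scheme with runtime $f(k,\epsilon)\,n^{2^{c\Lambda(\epsilon)}}$. This holds even for points on a line.*

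The reduction is deterministic, so randomized ETH excludes randomized schemes as well. In particular, the runtime $f(k,\epsilon)\,n^{\mathrm{poly}(1/\epsilon)}$ of [14] cannot be achieved under fairness. Under ETH, a scheme with exponent $2^{O(\log^{p}(1/\epsilon))}$ for some $p<11/6$ would yield bounds on $r_3$ beyond those currently known.

Both theorems rest on an unconditional answer to the first question. A family of balls is *connected* if its intersection graph is connected.

▶ **Theorem 3.** *Let $t^*(\epsilon)$ be the least number such that every connected family of balls of total radius $m$, in any finite metric space, can be merged into at most $t^*(\epsilon)$ sets of total radius at most $(1+\epsilon)m$. Then $t^*(\epsilon)=2^{\Theta(\Lambda(\epsilon))}$ as $\epsilon\to0$.*

Progressions appear because a chain of balls merges without loss when some available center lies halfway between its two ends.

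### 1.2 Related Work

Charikar and Panigrahy [8] gave the first constant approximation for $k$-MSR, and Buchem et al. [5] reached $3+\epsilon$. Gibson et al. [13] gave a quasi-polynomial approximation scheme. They observed that a random cut meets few optimal balls, so a dynamic program can guess those balls. This idea underlies the scheme of [15], and we use it too. That scheme also enlarges and duplicates balls in a cover, which does not preserve fairness.

For mergeable constraints, Drexler et al. [9] and Banerjee et al. [2] studied Euclidean and doubling spaces. In general metrics, the FPT factor $6+\epsilon$ of Carta et al. [6] was followed by [1], by the work of Gadekar [12], and by [14]. Nezhad et al. [19] gave polynomial-time constant approximations for special cases of fairness. The ETH lower bound of [1] concerns exact solutions.

We borrow several other ideas. Lossless merging of intersecting balls is used in Euclidean space in [9]. Our cuts combine exponentially distributed radii [3], the telescoping of ball sizes from [10], and repetition inside a recursion [17]. Coloring by random translates of a progression-free set is from [7]. The dimension of sets that avoid approximate progressions was related to $r_3$ in [11].

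**Roadmap.** Section 2 fixes notation. Section 3 proves Theorem 1 and the upper bound in Theorem 3. Section 4 proves both lower bounds.

## 2 Preliminaries

The input is a set $P$ of $n\ge2$ points with a metric $d$. Distinct points may be at distance zero. We write $B(c,r)=\{p\in P: d(c,p)\le r\}$ and $\mathrm{rad}(S)=\min_{c\in P}\max_{p\in S}d(c,p)$.

A *clustering* of $X\subseteq P$ is a partition of $X$, and its *cost* is the sum of the radii of its parts. A *coarsening* is obtained by merging clusters. It preserves any mergeable constraint and the bound $k$. We assume that the instance is feasible, and denote its optimal cost by OPT.

▶ **Observation 4.** *Changing $L$ by a constant factor changes $L^2/h(L)$ by at most a constant factor.*

*Proof.* Since $r_3(2N)\le 2r_3(N)$, the function $h$ is nondecreasing. If $S,S'\subseteq\{1,\dots,N\}$ are progression-free, then so is $\{x+2N(y-1):x\in S,\ y\in S'\}$. Thus $r_3(2N^2)\ge r_3(N)^2$, which gives $h(2L+1)\le 2h(L)+1$. Finally, $h(2)>0$. ◀

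## 3 An Approximation Scheme

The proof of Theorem 1 has four steps.

1. We merge any connected family of balls into few sets.
2. We group the optimal clusters into *blocks*. Each block needs few clusters and is exactly a union of few balls.
3. We sample a family of sets that contains a hierarchical decomposition cutting few blocks at every node.
4. We run a dynamic program that calls the solver on every possible block.

### 3.1 Merging Balls

For a family $H$ of balls, let $w(H)$ be its total radius, or *weight*, and let $\mathrm{rad}(H)$ be the radius of its union. The union of a connected family $H$ has diameter at most $2w(H)$. Therefore, if $H_1,H_2,\dots$ are connected families that each meet $H$, then
$$\mathrm{rad}(H\cup H_1\cup H_2\cup\cdots)\le \mathrm{rad}(H)+2\max_i w(H_i).\tag{1}$$

A *chain* is a sequence of balls in which consecutive balls intersect. A chain $\pi$ is *$\eta$-tight* if $\mathrm{rad}(\pi)\le(1+\eta)w(\pi)$.

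▶ **Lemma 5.** *For every positive integer $N$, a chain of weight $m>0$ has at most $2N^2$ disjoint $(1/N)$-tight subchains that cover all but $2m\,r_3(N)/N$ of its weight.*

*Proof.* Lay the balls out in order on $[0,m]$, giving each an interval whose length is its radius. Put $\tau=m/(2N^2)$. Among collections of disjoint contiguous $(1/N)$-tight subchains, each of weight at least $\tau$, choose one of maximum total weight. It has at most $2N^2$ members. A single ball is tight, so every uncovered ball has radius less than $\tau$.

Divide $[0,m)$ into $2N^2$ half-open cells of length $\tau$. Mark a cell if an uncovered ball of positive radius starts in it. The uncovered weight is at most $2\tau$ per marked cell. It therefore suffices to show that at most $2N r_3(N)$ cells are marked.

Otherwise, some residue class modulo $2N$ contains three marked cells in arithmetic progression. Let $x<y<z$ be the corresponding starting points. Then $|x+z-2y|<2\tau$ and $z-x\ge 2N\tau$. Consider the subchain from the ball starting at $x$ up to, but excluding, the ball starting at $z$. Center it at a point shared by the ball starting at $y$ and its predecessor. Its radius is at most
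$$2\max(y-x,\,z-y)=(z-x)+|x+z-2y|\le(1+1/N)(z-x).$$
Every chosen subchain lies inside or outside this one, because the balls at $x$ and $z$ are uncovered. Replacing those inside by the new subchain increases the covered weight, a contradiction. ◀

Call a family *irreducible* if $\mathrm{rad}(H)\ge w(H)$ for every nonempty subfamily $H$. Let $\Pi(K,\eta,\delta)$ be the following statement: every irreducible connected family contains at most $K$ disjoint $\eta$-tight chains that cover all but a $\delta$ fraction of its weight.

▶ **Lemma 6.** *If $\eta\le1$ and $\delta\le3/4$, then $\Pi(K,\eta,\delta)$ implies $\Pi((2K/\eta)^j,\eta,\delta^j+12\eta)$ for every $j\ge1$.*

*Proof.* Apply the hypothesis to a family of weight $m>0$. Every connected component of the uncovered balls meets one of the chains. Call a component *small* if its weight is at most $\eta m/K$, and attach each small component to one chain that it meets.

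By (1), a chain $\pi$ with its attachments has radius at most $(1+\eta)w(\pi)+2\eta m/K$. By irreducibility, its attachments weigh at most $\eta w(\pi)+2\eta m/K$. So the small components weigh at most $3\eta m$ in total.

There are at most $K/\eta$ other components, of total weight at most $\delta m$. Recurse on them. After $j$ rounds, the number of chains and the uncovered fraction satisfy
$$K_j\le K+(K/\eta)K_{j-1},\qquad \delta_j\le3\eta+\delta\,\delta_{j-1},$$
with $K_0=0$ and $\delta_0=1$. These recurrences give the stated bounds. ◀

▶ **Lemma 7.** *$t^*(\epsilon)\le 2^{O(\Lambda(\epsilon))}$.*

*Proof.* While some subfamily $H$ has $\mathrm{rad}(H)<w(H)$, replace it by a smallest ball containing its union. This terminates, preserves connectivity, and lowers the weight. We may thus assume irreducibility.

Choose $L=\log(1/\epsilon)+O(1)$, at least a large constant, with $27\cdot2^{-L}\le\epsilon$. Write $h=h(L)$ and $N_0=\lceil2^h\rceil$. By Roth's theorem, we may assume $r_3(N_0)\le N_0/4$ and $15\cdot2^{-h}\le2^{-h/2}\le3/4$.

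An irreducible connected family of weight $m$ has two points at distance at least $m$. It therefore contains a chain of weight at least $m/2$. Lemma 5 now gives $\Pi(2N_0^2,1/N_0,3/4)$. Apply Lemma 6 with $j=\lceil3h\rceil$. Since $h^2=O(L)$ by Behrend's bound, we obtain
$$\Pi\big(2^{O(L)},\,1/N_0,\,13\cdot2^{-h}\big).$$
Applying Lemma 5 with $N=2^L$ to each of these chains gives $\Pi(2^{O(L)},2^{-L},15\cdot2^{-h})$. A second application of Lemma 6, with $j=\lceil2L/h\rceil$, gives
$$\Pi\big(2^{O(L^2/h)},\,2^{-L},\,13\cdot2^{-L}\big).$$
Attach each component of uncovered balls to a chain that it meets. By (1), the resulting sets have total radius at most $(1+27\cdot2^{-L})m$. Observation 4 finishes the proof. ◀

For the rest of Section 3, fix $t=2^{O(\Lambda(\epsilon))}$ with $t\ge\max(t^*(\epsilon),1/\epsilon)$, and put $\eta=\epsilon/t$.

### 3.2 Grouping Clusters into Blocks

In this subsection and the next, distinct points have positive distance. A partition of $P$ into blocks is *$\sigma$-sparse* if, for every $\Delta>0$ and every $Q\subseteq P$ of diameter at most $\Delta$:

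- the diameters of the blocks contained in $Q$ sum to at most $2\Delta$, and
- at most $\sigma$ blocks of diameter greater than $2\Delta$ meet $Q$.

▶ **Lemma 8.** *Every clustering $\mathcal C$ of $P$ has a coarsening of cost at most $(1+4\epsilon)\,\mathrm{cost}(\mathcal C)$ whose clusters can be grouped into the blocks of a $(2+9/\eta)$-sparse partition. Each block consists of at most $t$ clusters and equals a union of at most $24/\eta$ balls.*

We cannot simply apply Lemma 7 repeatedly. Merged balls create new overlaps, and the losses would accumulate. Instead, we merge without loss in a larger space and apply Lemma 7 once at the end.

Join every two points of $P$ by a segment whose length is their distance. The resulting geodesic space $\Gamma$ contains $P$ isometrically. A *disk* $(c,r)$ is a ball of $\Gamma$ that contains a point of $P$. Its intersection with $P$ is a union of at most two balls of $P$, centered at the ends of a segment containing $c$. We say that $(c',r')$ *encloses* $(c,r)$ if $d(c,c')+r\le r'$.

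▶ **Observation 9.** *If $d(c_1,c_2)\le r_1+r_2-2\kappa$ and $0\le\kappa\le\min(r_1,r_2)$, then some disk of radius $r_1+r_2-\kappa$ encloses both $(c_1,r_1)$ and $(c_2,r_2)$.*

*Proof.* On a shortest path from $c_1$ to $c_2$, choose a center within $r_2-\kappa$ of $c_1$ and within $r_1-\kappa$ of $c_2$. ◀

A *part* $K$ is a set of clusters, which we identify with its union. Its *mass* $\mu(K)$ is the total radius of these clusters. Put $\rho=\eta\mu(K)$. A *skeleton* of $K$ is a tree with a disk $(c_v,r_v)$ at each node $v$ and a *credit* $\kappa_e\ge0$ on each edge $e$, subject to the following conditions.

- **(a)** Each cluster of $K$ lies in a disk. Adjacent disks share a point of $P$.
- **(b)** Each center is within distance $\rho$ of $P$.
- **(c)** For each edge $e=uv$, we have $\kappa_e\le\min(r_u,r_v,\rho)$ and $d(c_u,c_v)\le r_u+r_v-2\kappa_e$.
- **(d)** Each credit is split into two nonnegative shares, one per endpoint. The shares at $v$ sum to at most $r_v/2$.
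- **(e)** $\sum_v r_v-\sum_e\kappa_e\le\mu(K)$.

Replacing a disk by an enclosing disk preserves (a) and (c). To *contract* an edge $e=uv$, we replace its two disks by the disk of Observation 9. This leaves the left side of (e) unchanged. It also preserves (d), since the remaining shares sum to at most $(r_u+r_v)/2-\kappa_e$.

Contracting all edges, and ignoring (b), shows that a part with a skeleton lies in one disk of radius $\mu(K)$. In particular, $\mathrm{diam}(K)\le2\mu(K)$.

▶ **Lemma 10.** *A part that has a skeleton has one with at most $12/\eta$ nodes.*

*Proof.* Call a node *light* if its radius is at most $\rho/2$, and *heavy* otherwise. Apply the following two operations for as long as possible. Each removes a node.

First, contract any edge between two light nodes. The new radius is at most $\rho$, so (b) holds.

Second, suppose that $u$ is adjacent to two light leaves $v,v'$, named so that $a:=r_{v'}-\kappa_{uv'}\le r_v-\kappa_{uv}$. Increase $r_u$ by $2a$ and delete $v'$. Increase $\kappa_{uv}$ by $a$, adding this amount to the share of $u$.

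The enlarged disk encloses the deleted one, because (c) gives $d(c_u,c_{v'})+r_{v'}\le r_u+2a$. The new credit is at most $r_v\le\rho$ and at most the new radius of $u$. The quantity $r_u+r_v-2\kappa_{uv}$ is unchanged. Thus (a)–(d) hold. The left side of (e) changes by $2a-a-a=0$.

By (d) and (e), $\sum_v r_v\le2\mu(K)$, so there are at most $4/\eta$ heavy nodes. If there are none at the end, the tree has one node. Otherwise, root it at a heavy node. Each heavy node has at most one light leaf, and each other light node has a heavy child. The bound follows. ◀

▶ **Lemma 11.** *The clusters of a part $K$ with a skeleton can be merged into at most $t$ clusters of total radius at most $(1+4\epsilon)\mu(K)$.*

*Proof.* Root the skeleton. Let $m_v$ be $r_v$ minus the credit of the parent edge of $v$, if there is one. Then $m_v\ge0$ and $\sum_v m_v\le\mu(K)$.

Build a tree metric $T$ with a point for every node, a point for every edge, and an extra leaf $v^*$ for every node $v$. Join $v$ to $v^*$ and to its incident edge points, using length $m_v$. The balls $B_T(v,m_v)$ form a connected family. Hence the nodes can be partitioned into at most $t$ classes whose balls have enclosing radii $R_i$ with $\sum_iR_i\le(1+\epsilon)\mu(K)$. We may take the center $o_i$ of each class to be a node or an edge point, since $v$ is always at least as good a center as $v^*$.

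Map a node $v$ to a point $\phi(v)\in P$ nearest to $c_v$. Map an edge $e$ to a point $\phi(e)\in P$ shared by its disks. We claim that for every such $o$, and every $p\in P$ in the disk of $v$,
$$d(\phi(o),p)\le d_T(o,v^*)+3\rho.\tag{2}$$
Let $v_1,\dots,v_j=v$ be the nodes on the path from $o$ to $v^*$, and let $S=\sum_i m_{v_i}$. Every $v_i$ except the highest has its parent edge on the path from $v_1$ to $v_j$. Summing (c) along this path gives
$$d(c_{v_1},p)\le2S+2\rho-r_{v_1}.$$
If $o=v_1$, then $d_T(o,v^*)=2S-m_{v_1}$ and $d(\phi(o),c_{v_1})\le\rho$. If $o$ is an edge point, then $d_T(o,v^*)=2S$ and $d(\phi(o),c_{v_1})\le r_{v_1}$. Both cases give (2).

Assign each cluster to a disk containing it, and merge according to the classes. By (2), the cost is at most $\sum_iR_i+3t\rho\le(1+4\epsilon)\mu(K)$. ◀

*Proof of Lemma 8.* First merge sets of clusters for as long as this lowers the cost. Afterwards,
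$$\text{the clusters contained in any ball } B(x,r)\text{ have total radius at most } r.\tag{3}$$
Make each cluster a part with a one-node skeleton. Apply the following two rules until neither applies, invoking Lemma 10 after each step.

*Rule 1.* If disks of two different parts share a point of $P$, unite the parts. Join these two disks by an edge of credit zero.

*Rule 2.* Suppose four parts $K_1,\dots,K_4$ meet a ball $B(x,g)$, and their masses satisfy $g\le\mu_4\le\mu_3\le\mu_2\le\eta\mu_1/3$. Unite the four parts.

To obtain a skeleton in Rule 2, note that $K_2$ lies in a disk $(c,\mu_2)$ with $d(c,x)\le\mu_2+g$. Both $K_3$ and $K_4$ lie in the disk $(x,g+2\mu_3)$. Observation 9, with $\kappa=\mu_3$, encloses these two disks in a disk of radius
$$\mu_2+\mu_3+g\le\mu_2+\mu_3+\mu_4\le\eta\mu_1.$$
This disk contains $B(x,g)$, and hence a point of $K_1$. Attach it with credit zero to a disk of $K_1$ containing that point. The two displayed inequalities give (e) and (b), respectively.

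The final parts are our blocks. By Rule 1, the disks of a block contain no point of another block. So each block is exactly a union of at most $24/\eta$ balls. Lemma 11 supplies the coarsening.

It remains to prove sparsity. Let $Q$ have diameter at most $\Delta$, and let $x\in Q$. The first condition follows from (3) and $\mathrm{diam}(K)\le2\mu(K)$.

For the second condition, consider the blocks of mass greater than $\Delta$ that meet $B(x,\Delta)$. Let $\mu_1$ be their largest mass. They all lie in $B(x,3\mu_1)$, so by (3) at most $9/\eta$ of them have mass greater than $\eta\mu_1/3$. By Rule 2, there are at most two others. ◀

### 3.3 Sampling Cuts

A block *crosses* a set $Y$ if it meets both $Y$ and $P\setminus Y$. A *decomposition* is a binary tree of sets with root $P$, in which each internal set is the disjoint union of its children and each leaf has at most one point.

▶ **Lemma 12.** *Suppose all distances between distinct points are integers in $[1,\Phi]$. In time $(n\Phi)^{O(1)}$ one can sample a family $\mathcal Y$ of subsets of $P$ with the following property. For every fixed $\sigma$-sparse partition, with probability at least $1/2$, the family $\mathcal Y$ contains a decomposition in which every set is crossed by at most $\sigma+2^{21}$ blocks.*

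The family is produced by the call Carve$(P,\Phi)$.

> **Algorithm 1** Carve$(Q,\Delta)$.
>
> **Input:** A nonempty set $Q$ of diameter at most $\Delta$.
>
> 1. Add $Q$ to $\mathcal Y$. If $\Delta<1$, return. Otherwise set $r=\Delta/16$.
> 2. Choose $x_1,\dots,x_m\in Q$ greedily for as long as possible. Among the points of $Q$ farther than $2r$ from all earlier choices, $x_i$ maximizes $|B(x_i,r)|$.
> 3. Put $I_0=0$ and $I_j=2^{2^j}$ for $j\ge1$. *Stage* $j$ consists of the indices $i\le m$ with $I_{j-1}<i\le I_j$.
> 4. Start with the empty sequence of radii. In stage $j$, extend each current sequence through all indices of the stage in $I_j^{400}$ independent ways. Each radius is drawn independently as $R_i=2r+\min(X,2r)$, where $X$ is exponential with rate $\lambda_j=\ln(2I_j)/r$.
> 5. For each sampled prefix $(R_1,\dots,R_i)$, define $Y_0=Q$, $Q_i=Y_{i-1}\cap B(x_i,R_i)$ and $Y_i=Y_{i-1}\setminus Q_i$. Add $Q_i$ and $Y_i$ to $\mathcal Y$. If $Q_i\ne\emptyset$, make $i+2$ independent calls to Carve$(Q_i,\Delta/2)$.

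For every complete sequence, $Y_m=\emptyset$ and $\mathrm{diam}(Q_i)\le8r=\Delta/2$. Only the integer parts of the radii matter. They can be sampled with exponentially small error, and running the procedure twice compensates for this error.

*Proof of Lemma 12.* **Runtime.** Fix $y\in Q$, and let $x_i$ be the first center within $2r$ of $y$. The balls $B(x_1,r),\dots,B(x_i,r)$ are disjoint and lie in $B(y,2\Delta)$. Each has at least $|B(y,r)|$ points. So $y$ belongs only to pieces $Q_i$ of index at most
$$q_\Delta(y)=|B(y,2\Delta)|\,/\,|B(y,\Delta/16)|.$$
An index $i$ of stage $j$ satisfies $I_j\le4i^2$. Hence at most $I_j^{800}\le(2i)^{1600}$ prefixes of length $i$ are sampled, and at most $(2q_\Delta(y))^{O(1)}$ child calls contain $y$.

There are at most $1+\log\Phi$ scales with $\Delta\ge1$. The product of $q_\Delta(y)$ over these scales telescopes to at most $n^5$. This gives the runtime.

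**Good radii.** Fix the sparse partition and one point $y_K$ in each block $K$. In a call $(Q,\Delta)$, a block is *old* if it crosses $Q$ and has diameter at most $2\Delta$. Assume for now that there are at most $2^{20}$ old blocks. Put $\theta=2^{-28}$.

At step $i$, a block is *live* if it is contained in $Y_{i-1}$. A radius $R$ *cuts* a live block if the block crosses $B(x_i,R)$. The radii cutting a block form an interval of length at most its diameter. By sparsity, the live blocks have total diameter at most $32r$.

Let $Z\subseteq[2r,4r)$ be the set of radii that cut some live block, and let $|Z|$ be its measure.

- If $|Z|\le r$, the step is *easy*, and the *good* radii are those in $[2r,4r)\setminus Z$.
- Otherwise the step is *hard*. A radius $R\in[3.5r,4r)$ is then *good* if it cuts at most 256 blocks and $|d(x_i,y_K)-R|>\theta\Delta$ for every old block $K$.

In a hard step, each of the two requirements excludes measure at most $r/8$. The good radii therefore have measure at least $r/4$.

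Let $s_i(R)$ be the total diameter of the live blocks that meet $B(x_i,R)$. These blocks stop being live, so $\sum_i s_i(R_i)\le32r$. Also, $s_i(R)\ge|Z\cap[2r,R]|$, which is at least $r/2$ for a good radius in a hard step. Thus a sequence of good radii has at most 64 hard steps, and it cuts at most $2^{14}$ blocks.

**Finding a good sequence.** Write $\lambda=\lambda_j$. Conditioned on any prefix, we claim that
$$\mathbb E\big[\mathbf 1[R_i\text{ is good}]\;e^{6\lambda s_i(R_i)}\big]\ge1-e^{-\lambda r}=1-\frac1{2I_j}.\tag{4}$$
In an easy step, the left side is at least
$$\int_{[2r,4r)\setminus Z}\lambda e^{-\lambda(R-2r-|Z\cap[2r,R]|)}\,dR=1-e^{-\lambda(2r-|Z|)}\ge1-e^{-\lambda r}.$$
In a hard step, it is at least $(r/4)\lambda e^{-2\lambda r}e^{3\lambda r}\ge1$, because $\lambda r>2$.

Apply (4) successively to the at most $I_j$ steps of the stage. The product of the right sides is at least $1/2$, and $\sum_i s_i(R_i)\le32r$. So one extension is entirely good with probability at least $\frac12(2I_j)^{-192}$. All $I_j^{400}$ extensions of a given good prefix fail with probability at most $2^{-j-2}$. Consequently, a complete good sequence is sampled with probability at least $3/4$.

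**Counting old blocks.** Call the initial call *relevant*. In a relevant call, select the first complete good sequence, if there is one, and declare the child calls along it relevant. We prove by induction on depth that a relevant call $(Q',\Delta')$ has at most $2^{20}$ old blocks.

Each of its old blocks was cut by the selected sequence of an ancestor. Let $K$ be one that was cut in the earliest such ancestor. Suppose another old block $K'$ was cut in a strictly later ancestor $(Q,\Delta)$, by $B(x_i,R)$. That step was hard, and $K$ was old in that call.

Choose $z\in K'\cap Q'$. Then $|d(x_i,z)-R|\le2\Delta'$ and $d(z,y_K)\le3\Delta'$. Since $R$ was good, $\theta\Delta<5\Delta'$. At most 31 ancestors satisfy this inequality. Hence there are at most $32\cdot2^{14}\le2^{20}$ old blocks.

It follows that every set $Y_i$ or $Q_i$ of a selected sequence is crossed by at most $\sigma+2^{20}+2^{14}$ blocks.

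**Success probability.** A relevant call *succeeds* if $\Delta<1$, or if it has a selected sequence and every nonempty piece of that sequence has a successful child call. By induction, it fails with probability at most
$$\tfrac14+\sum_{i\ge1}2^{-(i+2)}=\tfrac12.$$
If the initial call succeeds, the splits $Y_{i-1}=Q_i\sqcup Y_i$ give the required decomposition. ◀

### 3.4 The Algorithm and its Analysis

Put $s=\lceil24/\eta\rceil$ and $W=\lceil2+9/\eta\rceil+2^{21}$. If $\mathrm{OPT}=0$, then the partition into classes of points at distance zero is feasible. We test this first, and otherwise run Algorithm 2.

> **Algorithm 2** Mergeable-Scheme$(P,k,\epsilon)$.
>
> 1. Try every positive pairwise distance $r^*$ as the largest optimal radius. Put $\tau=\epsilon r^*/n$ and $\Phi=\lceil3n^2/\epsilon\rceil$. For $p\ne q$, put $d'(p,q)=\min\{\Phi,\max\{1,\lceil d(p,q)/\tau\rceil\}\}$.
> 2. Sample $\mathcal Y$ by Lemma 12 for the metric $d'$.
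> 3. Let $\mathcal X$ contain all unions of at most $s$ balls of $d'$. Add all sets obtained from a member of $\mathcal Y$ by removing at most $2Ws$ balls of $d'$.
> 4. For $X\in\mathcal X$ in order of size, and for $0\le j\le k$, compute a clustering $D[X,j]$. The empty set has the empty clustering. For other sets, take the cheapest of the following, if any exists:
>    - the solver's answer for $(X,\min(j,t))$, if $j\ge1$;
>    - $D[X_1,j_1]\cup D[X_2,j-j_1]$, where $X=X_1\sqcup X_2$ with nonempty $X_1,X_2\in\mathcal X$.
> 5. Return the cheapest $D[P,k]$ over all guesses.
>
> Steps 4 and 5 use the original metric $d$.

▶ **Lemma 13.** *Algorithm 2 uses $n^{O(t^2/\epsilon^2)}$ time and solver calls. With probability at least $1/2$, it returns a feasible clustering of cost at most $a(1+\epsilon)(1+4\epsilon)\mathrm{OPT}$.*

*Proof.* There are at most $n^2$ distinct balls, so $|\mathcal X|\le(n\Phi)^{O(1)}n^{O(Ws)}$. This gives the runtime. Every table entry satisfies the constraint.

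Take the correct guess $r^*$. Under $d'$, an optimal clustering costs at most $\mathrm{OPT}/\tau+n\le(1+\epsilon)\mathrm{OPT}/\tau$. Apply Lemma 8 to it in the metric $d'$. Since $\mathrm{OPT}/\tau\le n^2/\epsilon$, the coarsening has $d'$-cost less than $\Phi$. It therefore uses no truncated distance, and its $d$-cost is at most $(1+\epsilon)(1+4\epsilon)\mathrm{OPT}$.

Every block belongs to $\mathcal X$. On a block, the solver is within a factor $a$ of the coarsening and uses no more clusters. It remains to show that the table can assemble $P$ from the blocks.

Suppose that $\mathcal Y$ contains the decomposition of Lemma 12. For a set $Y$ in it, let $Y^\circ$ be the union of the blocks contained in $Y$. At a leaf, $Y^\circ$ is empty or is a block.

If $Y$ has children $Y_1$ and $Y_2$, start from $Y_1^\circ\sqcup Y_2^\circ$. Add, one at a time, the at most $W$ blocks inside $Y$ that cross $Y_1$. This produces $Y^\circ$. Every set along the way equals $Y$ minus at most $2W$ blocks, so it belongs to $\mathcal X$. Since $P^\circ=P$, induction finishes the proof. ◀

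▶ **Lemma 14.** *The fair representational constraint has an exact $t$-solver with runtime $n^{O(t)}$.*

*Proof.* Guess at most $j\le t$ balls and the size $s_b$ of the cluster in each ball $b$. Build a flow network in which every point of $X$ supplies one unit. A point of group $i$ may send its unit to a node $(i,b)$ if it lies in $b$. The arc from $(i,b)$ to $b$ has lower bound $\lceil\alpha_is_b\rceil$ and upper bound $\lfloor\beta_is_b\rfloor$, and $b$ demands exactly $s_b$ units. Integral flows are precisely the fair assignments with the guessed sizes. Return the cheapest clustering found. ◀

The same solver handles a lower bound on sizes and the unconstrained problem. Pairwise fairness requires all group counts in a cluster to be within a given factor $\beta$ of each other. For it, also guess the smallest count $m_b$ in each cluster, and use the arc bounds $m_b$ and $\lfloor\beta m_b\rfloor$.

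Lemmas 13 and 14, with $\epsilon$ scaled by a constant, prove Theorem 1.

## 4 Hardness of Approximating Fair Clustering

We first build a long chain of intervals that resists merging. We then encode a constraint satisfaction problem (CSP) in the sizes of the corresponding clusters. An approximate solution may still merge a small fraction of the chain, so we reduce from a gap problem. We use the following consequence of a theorem of Guruswami et al.

▶ **Theorem 15** ([16, Theorem 1.2]). *Assume ETH. There is $\gamma_0>0$ such that, for every computable $f$, the following task cannot be solved in time $f(m)\,q^{O(\sqrt m)}$. Given a satisfiable 2-CSP with $m$ constraints and alphabet size $q$, find an assignment violating at most $\gamma_0m$ constraints.*

### 4.1 Constructing a Rigid Chain

Let $L$ be large, and put $M=2^L$ and $h=h(L)$. A progression-free set does not suffice for us, because the midpoints of our intervals are also available as centers.

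▶ **Lemma 16.** *There are integers $y_0<\dots<y_{2M}$ with $y_{2M}-y_0\le M2^{O(h)}$ whose nontrivial three-term progressions are exactly the triples $(y_{2i},y_{2i+1},y_{2i+2})$.*

*Proof.* Translate a largest progression-free subset of $\{1,\dots,M\}$ by a uniformly random integer in $[-M-1,M-1]$. Each element of $\{-1,\dots,M\}$ is covered with probability at least $2^{-h}/3$. So some $O(2^hL)=2^{O(h)}$ translates cover this set. They define a coloring $\chi$ with no nontrivial monochromatic progression.

For $0\le i\le M$, let the *type* of $i$ be $(\chi(i-1),\chi(i),i\bmod3)$. Number the types $1,\dots,C$, where $C=2^{O(h)}$, and put
$$f(i)=\sum_{e=1}^4\mathrm{type}(i)^e\,(4C^4+1)^{e-1}.$$
A sum of four values of $f$ determines the first four power sums of the types, and hence the multiset of the four types. Put $K=4\max f+1$ and
$$y_j=Kj+f(\lfloor j/2\rfloor)+f(\lceil j/2\rceil).$$
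This sequence is increasing, has the required length, and contains the listed progressions.

Suppose $y_a+y_b=2y_c$. By the choice of $K$, we have $a+b=2c$. Moreover, the types of $\lfloor a/2\rfloor,\lceil a/2\rceil,\lfloor b/2\rfloor,\lceil b/2\rceil$ form the same multiset as two copies of the types of $\lfloor c/2\rfloor,\lceil c/2\rceil$. There are three cases.

- *$c=2l$.* All four indices have the type of $l$, so $a$ and $b$ are even. The progression $(a/2,l,b/2)$ is monochromatic, and hence $a=b=c$.
- *$c=2l+1$, and $a,b$ are odd.* The residues modulo 3 force $\lfloor a/2\rfloor$ and $\lfloor b/2\rfloor$ to have the type of $l$. Their sum is $2l$, so again $a=b=c$.
- *$c=2l+1$, and $a,b$ are even.* By symmetry, $a/2$ has the type of $l$ and $b/2$ has the type of $l+1$. Then $(a/2,l,b/2-1)$ is a monochromatic progression. So $a=2l$ and $b=2l+2$. ◀

A *strip* is a sequence of abutting intervals on the line, called *slots*. Its *sites* are the endpoints and midpoints of its slots. The strip $S_0$, called a *gadget*, has slots $[0,2]$ and $[2,8]$.

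Given a strip $S_d$ of length $\ell_d$, construct $S_{d+1}$ as follows. For each even $i\in[0,M]$, place a single endpoint at $4\ell_dy_{2i}$. For each odd $i\in[0,M]$, place a copy of $S_d$ centered at $4\ell_dy_{2i}$. The $M$ gaps become new slots, called *links*. Every $\ell_d$ is divisible by 4, so all sites are integers.

▶ **Lemma 17.** *Let $a<b$ and $c$ be sites of $S_d$, where $[a,b]$ is not a slot. Then the open interval $(a,b)$ meets at most $M|a+b-2c|$ slots.*

*Proof.* If $c\notin[a,b]$, replacing $c$ by $a$ decreases $|a+b-2c|$. So assume $c\in[a,b]$. The only nontrivial progressions in $\{0,1,2,5,8\}$ come from the two slots, which settles $S_0$.

Each site of $S_{d+1}$ is within $\ell_d/2$ of a unique point $4\ell_dy_j$. Call $j$ its *index*. If $a$ and $b$ have the same index, they lie in one copy of $S_d$, and induction applies.

Otherwise, suppose first that the indices of $a,c,b$ do not give a progression among the $y_j$. Then $|a+b-2c|\ge4\ell_d-2\ell_d=2\ell_d$. The whole strip has at most $(M/2)(\ell_d/2)+M\le M\ell_d$ slots, so the claim holds.

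In the remaining case, the indices are $(2i,2i+1,2i+2)$. Then $c$ is the midpoint of a link, and one of $a,b$ is an endpoint of that link. The other lies at distance $u\ge1$ beyond the opposite endpoint. Thus $|a+b-2c|=u$, and $(a,b)$ meets at most $1+u\le Mu$ slots. ◀

From now on, we use the strip $S_D$ with $D=\lceil L/h\rceil$. Let $\ell$ be its length and $k$ its number of slots. It has $G=(M/2)^D$ gadgets, and
$$\log G=\Theta(L^2/h),\qquad \ell\le 8G\,2^{O(hD)}=G\,2^{O(L)}.\tag{5}$$
Fix a constant $\gamma\in(0,1)$. By (5), we can choose $\epsilon=2^{-\Theta(L)}$ with $4M\epsilon\ell\le\gamma G/100$. By Observation 4, $\Lambda(\epsilon)=\Theta(\log G)$.

A *unit* is a gadget or a link. The *hull* of a set of sites is the smallest closed interval containing it. Given a collection of such sets, we *designate* one set for each slot that occurs as a hull. All other sets are *strays*. A unit is *intact* if each of its slots has a designated set and no hull of a stray intersects it.

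▶ **Lemma 18.** *Consider at most $k$ sets of sites whose hulls cover the strip and whose radii sum to at most $(1+\epsilon)\ell/2$. Then at most $\gamma G/100$ units are not intact.*

*Proof.* A set with hull $[a,b]$ and center $c$ has radius $\frac12(b-a+|a+b-2c|)$. The hull lengths sum to at least $\ell$, so $\sum|a+b-2c|\le\epsilon\ell$.

Put $Z=M\epsilon\ell$. By Lemma 17, the interiors of the hulls that are not slots meet at most $Z$ slots in total, counted with multiplicity. Every slot without a designated set is among these. Hence at least $k-Z$ sets are designated, and there are at most $Z$ strays.

The closed hull of a stray meets at most three slots beyond those already counted. So at most $4Z\le\gamma G/100$ units are not intact. ◀

*Proof of Theorem 3.* The upper bound is Lemma 7. In the metric on the sites, the slots form a chain of balls of weight $\ell/2$. By Lemma 18, merging them at cost at most $(1+\epsilon)\ell/2$ leaves at least $G$ sets. Monotonicity of $t^*$ and Observation 4 extend this bound to all sufficiently small $\epsilon$. ◀

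### 4.2 Encoding Constraints by Proportions

Let $\|x\|$ denote the distance from $x$ to the nearest integer. The next two observations let one proportion bound test many cluster sizes at once.

▶ **Observation 19.** *Let $0<\zeta\le1/2$, and let $T_1,\dots,T_j$ be integers with $T_1\ge1/\zeta$ and $T_{i+1}\ge T_i/\zeta$. For any rationals $\omega_0,\theta_1,\dots,\theta_j$, one can compute a rational $\omega\in[\omega_0,\omega_0+2\zeta]$ with $\|\omega T_i-\theta_i\|\le2\zeta$ for all $i$.*

*Proof.* Start from $\omega_0$. For $i=1,\dots,j$, add a number in $[0,1/T_i)$ that makes $\omega T_i-\theta_i$ an integer. The additions sum to at most $2/T_1$, and those after step $i$ sum to at most $2/T_{i+1}$. ◀

▶ **Observation 20.** *Let $J=(u,v)$ with $0<v-u<1$, and let $\zeta\le1/1000$. Suppose that $|\omega-\omega_0|$, $\|\omega A+u\|$ and $\|\omega B-v\|$ are all at most $2\zeta$. Then there is an integer $\nu\le\omega(A+B)+2$ such that*
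$$\lceil\omega(A+z)+e\rceil+\lceil\omega(B-z)+e'\rceil=\nu+\mathbf 1[\omega_0z\in J\bmod1]$$
*for all $e,e'\in[0,\zeta]$ and all $z\in[0,1]$ with $\|\omega_0z-u\|,\|\omega_0z-v\|>5\zeta$. Neither ceiling depends on $e$ or $e'$.*

*Proof.* Let $a$ and $b$ be the integers nearest to $\omega A+u$ and $\omega B-v$, and put $y=\omega_0z$. The two arguments are within $5\zeta$ of $a+y-u$ and $b+v-y$, so they have the same ceilings as these numbers. The sum $\lceil y-u\rceil+\lceil v-y\rceil$ equals 2 if $y\in J\bmod1$, and equals 1 otherwise. Take $\nu=a+b+1$. ◀

**Preparing the CSP.** Take an instance of Theorem 15. For each constraint, introduce a variable whose values are its satisfying pairs, and replace the constraint by two consistency constraints. Every constraint now has a *left* and a *right* variable, and no variable occurs on both sides.

Choose the least sufficiently large $L$ with $G\ge2m$. By (5) and Observation 4, $\log G=O(\log(2m))$. Repeat the constraints as evenly as possible until there are exactly $G$ of them, and identify them with the gadgets $x=1,\dots,G$. Put $\gamma=\gamma_0/4$. It now suffices to find an assignment that violates at most $\gamma G$ constraints.

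Greedily encode the alphabet by a binary code of length $b=O(\log q)$ and relative distance at least $1/4$. Each satisfying pair of constraint $x$ gives a word of length $2b$, with the left value first. Replace every bit 0 by the digit 2 and every bit 1 by the digit 5, and read the word as a decimal fraction. Let $Z_x\subset(0,1)$ be the set of these numbers. Put
$$\xi=10^{-2b-1},\qquad R=1000k/\xi,$$
$$A_x=R\cdot1000^x\quad(0\le x\le G),\qquad B_x=R^2\cdot1000^{G+x}\quad(1\le x\le G).$$

Define the arcs $J_0=(0.1,0.4)$, $J_1=(0.4,0.7)$ and $J_*=(0.7,1)$. Suppose that $z$ is within $\xi$ of an element of $Z_x$ whose $i$-th bit is $\beta$. Then $10^{i-1}z\bmod1$ lies in $J_\beta$, at distance at least $0.09$ from the endpoints of all three arcs.

**Special groups.** All points will be placed on sites. Each special group has a *frequency* $\omega\ge1$. There are two kinds.

A *local group* is created for each gadget $x$ and each two cyclically consecutive elements $z<z'$ of $Z_x$. For the wrap-around pair, add 1 to the smaller element. Take
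$$\omega_0=1,\qquad \zeta=\xi/1000,\qquad J=(z+\xi/2,\;z'-\xi/2).$$
Use Observation 19 to choose $\omega$ so that Observation 20 applies to $A_x,B_x,J$. Put $\nu$ points of the group at the common endpoint of the two slots of $x$. Put $\lceil\omega(B_G+3)\rceil$ points at the midpoint of every slot outside $x$.

A *global group* is created for each position $i\le2b$ and each set $\mathcal M$ of disjoint ordered pairs of gadgets, where the two gadgets in each pair share the variable described by position $i$. Assign the arc $J_1$ to the first gadget of each pair, $J_0$ to the second, and $J_*$ to all other gadgets. Take $\omega_0=10^{i-1}$ and $\zeta=1/1000$.

Apply Observation 19 to $A_0,\dots,A_G,B_1,\dots,B_G$. Choose $\omega$ so that $\|\omega A_0-1/2\|\le2\zeta$ and Observation 20 applies to every gadget with its assigned arc. Let $\nu_x$ be the resulting integer for gadget $x$. For a link $x$, put $\nu_x=\lceil\omega A_0\rceil$. The number of points in this group is
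$$\sum_{\text{units }x}\nu_x+|\mathcal M|.\tag{6}$$

To place these points, number the slots $1,\dots,k$ and their endpoints $0,\dots,k$. Let $T_j$ be $A_0$ if slot $j$ is a link, and $A_x$ or $B_x$ if it is the first or second slot of gadget $x$. Put $F_j=\omega(T_1+\dots+T_j)$. The $p$-th point goes to an endpoint $j$ that minimizes $|p-F_j|$.

**Fillers and twins.** Let $N$ be the total number of special points. Let $U$ be the least multiple of $10^{2b}$ such that $\omega(N+k)/U\le\xi/1000$ for every frequency $\omega$.

One group consists of *fillers*. Each link has $UA_0$ fillers at its midpoint. Gadget $x$ has $UA_x$ fillers at its first midpoint, $U$ at the common endpoint of its slots, and $U(B_x-1)$ at its second midpoint. We call these the *main* fillers. Each slot has one further filler, its *anchor*, at its right endpoint.

The last group contains one *twin* for every point introduced so far. A twin lies at the same site as its point, except that the twin of an anchor lies at the left endpoint of the anchor's slot.

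The fairness bounds $[\alpha,\beta]$ are $[\frac12,\frac12]$ for twins, $[0,1]$ for fillers, and $[\frac{\omega}{2U},1]$ for a special group of frequency $\omega$. We allow $k$ clusters. The instance has size $g(m)q^{O(1)}$ for a computable function $g$, and it can be built within a time bound of the same form.

The *load* of a cluster is its number of points that are not twins. A cluster is fair exactly when half of its points are twins and, for each special group, it contains at least
$$\lceil\omega\cdot\mathrm{load}/U\rceil$$
points of that group. We call this number its *demand*. Special points and anchors add at most $\xi/1000$ to the expression inside the ceiling. They are therefore covered by the errors $e,e'$ in Observation 20.

▶ **Lemma 21.** *If the CSP is satisfiable, there is a fair clustering with $k$ clusters and cost at most $\ell/2$.*

*Proof.* Let $z_x\in Z_x$ encode the values that a satisfying assignment gives to constraint $x$. Form one cluster per slot, centered at its midpoint. It receives its anchor and the fillers and special points at its midpoint. In gadget $x$, give $Uz_x$ of the $U$ shared main fillers to the first cluster and the rest to the second. Every twin joins the cluster of its point.

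Consider a local group of gadget $x$. The number $z_x$ lies outside its arc, at distance at least $\xi/2$ from the endpoints. By Observation 20, the two demands in $x$ sum to $\nu$, and the shared points meet them. Every other slot has enough points at its midpoint.

Consider a global group. The two gadgets in a pair of $\mathcal M$ have the same $i$-th bit, so exactly one of their two indicators in Observation 20 equals 1. All other indicators are 0. Hence the demands sum to exactly (6).

Let $D_j$ be the total demand of the first $j$ slots. Each demand differs from $\omega T_j$ by at most $3\omega$, so $|D_j-F_j|\le3k\omega$. Consecutive values of $F_j$ differ by more than $6k\omega$. Thus the points numbered $D_{j-1}+1,\dots,D_j$ lie at the endpoints of slot $j$. Assign them to its cluster.

All clusters are now fair, and each lies within its slot. ◀

▶ **Lemma 22.** *From any fair clustering with at most $k$ clusters and cost at most $(1+\epsilon)\ell/2$, one can compute in polynomial time an assignment violating at most $\gamma G$ constraints.*

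*Proof.* Cut the line between two consecutive sites. This separates exactly one anchor from its twin. The left side therefore has one more twin than other points, and it is not a union of fair clusters. It follows that the hulls of the clusters cover the strip. By Lemma 18, at most $\gamma G/100$ units are not intact.

The main fillers of an intact unit belong to its designated clusters, and these clusters contain no other main fillers. For an intact gadget $x$, let $z_x\in[0,1]$ be the fraction of the shared main fillers that belong to its first cluster.

We claim that $z_x$ is within $\xi$ of an element of $Z_x$. Otherwise it lies in the arc of a local group of $x$, farther than $\xi/2$ from the endpoints. By Observation 20, the two clusters then demand $\nu+1$ points of this group. Their hulls contain only $\nu$, a contradiction. Thus every intact gadget selects a satisfying pair of its constraint.

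Two intact gadgets *conflict* if they select different values for a common variable. Take a maximal matching of conflicting gadgets. Suppose it has at least $\gamma G/4$ pairs. At least half of these conflict on the same side. By the distance of the code, there is a position $i$ on that side at which at least $\gamma G/32$ of them differ. Let $\mathcal M$ be these pairs, ordered so that the first gadget has bit 1.

Consider the global group for $(i,\mathcal M)$. Both indicators of every pair in $\mathcal M$ equal 1. So the clusters of the intact units demand at least $\sum_{x\text{ intact}}\nu_x+2|\mathcal M|$ points.

The other clusters contain all main fillers of the other units. Each such unit $x$ contributes $\omega(A_x+B_x)$ or $\omega A_0$ to their total demand, which is at least $\nu_x-2$. Comparing the total demand with (6) gives
$$|\mathcal M|\le2\cdot\gamma G/100.$$
This contradicts $|\mathcal M|\ge\gamma G/32$.

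The matching therefore has fewer than $\gamma G/4$ pairs. The unmatched intact gadgets agree with one another. Any assignment extending their values violates at most $\gamma G/2+\gamma G/100$ constraints. ◀

*Proof of Theorem 2.* Suppose that the stated scheme exists, and run it on our instance. Both $k$ and $\epsilon$ depend only on $m$, and $\Lambda(\epsilon)=O(\log(2m))$. By Lemmas 21 and 22, we solve the task of Theorem 15 in time $f'(m)\,q^{O(m^{O(c)})}$ for a computable $f'$. For sufficiently small $c$, this contradicts ETH.

The points can also be made distinct. Move each by less than $\epsilon\ell/(16k)$, which changes the cost of any feasible clustering by at most $\epsilon\ell/8$. A $(1+\epsilon/4)$-approximation for the perturbed instance then still meets the bound of Lemma 22. ◀
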